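# A SHORT PROOF FOR LEARNING GAUSSIAN GRAPHICAL MODELS FROM GLAUBER DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that a Gaussian graphical model on $d$ variables, with degree at most $k$ and normalized edge strengths at least $\alpha$, can be learned in polynomial time from one Glauber trajectory of duration $O(k^2\alpha^{-2}\log(d/\delta))$. Here $\delta$ is the failure probability, and nothing is assumed about the initial state, mixing, or conditioning. This gives the main theorem of Anonymous (2026) and removes its factor $\log^7(C/\alpha)$. The earlier proof expands the bias of a local test in a power series and cancels it by Chebyshev extrapolation. We instead discard windows in which an already discovered neighbor updates. One coupling then shows that the remaining bias is a small fraction of the signal of the edges still undiscovered.

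## 1 INTRODUCTION

Graphical models record which variables of a large system interact directly. For a Gaussian vector $\mathcal N(0,\Theta^{-1})$ indexed by $[d]=\{1,\dots,d\}$, two coordinates are conditionally independent given the rest precisely when the corresponding entry of $\Theta$ vanishes. The edge set of this Gaussian graphical model (GGM) is therefore
$$E=\{\{i,j\}: i\ne j,\ \Theta_{ij}\neq0\}.$$
Call the model *$(\alpha,k)$-sparse* if all degrees are at most $k$ and $|\Theta_{ij}|\ge\alpha\sqrt{\Theta_{ii}\Theta_{jj}}$ on every edge.

With independent data, $O(k\alpha^{-2}\log d)$ samples determine $E$, but the known estimator at this rate takes time $d^{O(k)}$ (Misra et al., 2020). Dynamical data can be easier to use. In *Glauber dynamics*, every coordinate carries an independent rate-one Poisson clock. When the clock rings, the coordinate is redrawn from its conditional law given the others. The learner sees the path $x(t)$ for $0\le t\le T$, with the time and label of each update.

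> *Problem* 1 (Learning from one trajectory). How large must $T$ be for a polynomial-time algorithm to recover $E$, for every $(\alpha,k)$-sparse GGM and every initial state?

Shen et al. (2026) showed that $O(k^3\alpha^{-5}\log(d/\delta))$ is enough and that $\Omega(\alpha^{-2}\log d)$ is needed. The main theorem of Anonymous (2026, Theorem 1.1) lowers the upper bound to $O(k^2\alpha^{-2}\log^7(C/\alpha)\log(d/\delta))$. This paper proves that theorem by a shorter and more elementary argument.

### 1.1 Results

Let $d\ge2$, $k\ge1$, and $\alpha,\delta\in(0,1)$ be known to the learner. The initial state may be deterministic or random, provided it is independent of the clocks and update noises.

**Theorem 1.1 (Local structure learning).** *There are a universal constant $C$ and a randomized polynomial-time algorithm with the following property. For every $(\alpha,k)$-sparse GGM and every initial state, the algorithm outputs $E$ with probability at least $1-\delta$ whenever*
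$$T\ge Ck^2\alpha^{-2}\log(d/\delta).$$

The lower bound of Shen et al. applies to graphs of degree one when $\alpha<1/4$. For bounded $k$ and constant $\delta$, Theorem 1.1 is thus optimal up to a constant factor. Our constant is large and has not been optimized. The two complementary least-squares theorems of Anonymous (2026) are not treated here.

**Ideas behind the proof.** Every pair of vertices keeps a counter of $\pm1$ votes, collected from windows of length of order $1/k$. When a counter reaches $\pm h$, it stops and the pair is declared an edge. A pair ignores any window in which one of its declared neighbors updates, so only undeclared edges can bias its votes. Such an edge causes a bias of at most a small multiple of $1/k$ times its own signal. Its total signal is $O(h)$, since otherwise it would have been declared. A nonedge touches at most $2k$ edges, and together they cannot push its counter to the threshold.

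### 1.2 Related work

**Learning from dynamics.** Testing edges through short update patterns goes back to Bresler et al. (2018) for Ising models. Gaitonde et al. (2025) extended the approach to higher-order fields. Gaussian versions are due to Tirukkonda et al. (2026), under further regularity assumptions, and to Shen et al. (2026).

**Comparison of guarantees and proofs.** Table 1 lists the pattern-based guarantees that are uniform over the model and the initial state.

Table 1: Uniform guarantees for pattern-based algorithms.

| Method | Observation time, up to a constant | Computation |
|---|---|---|
| Shen et al. (2026) | $k^3\alpha^{-5}\log(d/\delta)$ | Polynomial |
| AU-DuNeS (Tirukkonda & Dasarathy, 2026) | $k^4\alpha^{-2}\log(Cd/(\alpha\delta))$ | $d^{O(k)}\operatorname{poly}(T)$ |
| Anonymous (2026) | $k^2\alpha^{-2}\log^7(C/\alpha)\log(d/\delta)$ | Polynomial |
| Theorem 1.1 | $k^2\alpha^{-2}\log(d/\delta)$ | Polynomial |

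To our knowledge, Anonymous (2026) contains the only earlier proof of the $\widetilde O(k^2\alpha^{-2})$ rate in polynomial time. It obtains the ideal signal from Gaussian integrals and a correlation inequality, in two regimes. We replace these with one pathwise identity. It controls the bias through a semigroup expansion to all orders, Lagrange weights at Chebyshev nodes, a tail estimate, and importance weighting over window lengths. We replace these with a first-order coupling at a single window length. In exchange, our algorithm is adaptive, which costs a short induction.

**Borrowed ideas.** The three-update patterns and the sign statistic are those of Anonymous (2026). Requiring a candidate neighborhood to be silent is the idea of AU-DuNeS, which searches exhaustively for that neighborhood. Our final step compares all cross terms with the largest signal, as in the coherence analysis of orthogonal matching pursuit (Tropp, 2004). The stability of the exponential law under shifts is used as in Kalai & Vempala (2005). The concentration step is the usual exponential-supermartingale argument (Freedman, 1975). The new ingredient is the charging of bias to the counters of undeclared edges.

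## 2 TECHNICAL OVERVIEW

**The signal of an edge.** A pair $e=\{i,j\}$ votes when its updates in a window form one of the patterns $iji$, $iij$, $jij$, $jji$. The vote is the sign of the product of the last two jumps. Normalize $\Theta$ to have unit diagonal, and let $r_v(z)$ be the mean jump of coordinate $v$ at state $z$. If all other coordinates are frozen, the expected vote is zero on a nonedge. On an edge it has a fixed sign, and its size is at least a constant times
$$m_e(z)=\min\{1,\ |\Theta_{ij}|(1+|r_i(z)|+|r_j(z)|)\}.$$
It matters that we keep the dependence on $z$. From an arbitrary start, jumps can be huge, and even a weak edge can badly disturb the tests near it. The formula says that such an edge is then correspondingly easy to detect.

**The bias caused by an edge.** In a window of length $u$, compare the true dynamics with a process in which all edges leaving $e$ are cut. Cutting a declared edge costs nothing, because its outer endpoint is silent. Cutting an undeclared edge $f$ costs about $u(m_f+m_e)$ in total variation. The same quantity $m_f$ thus measures both the signal of $f$ and the harm it does.

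**Matching the two in time.** The signal involves $m_f$ at the start of a window, whereas the bias involves $m_f$ throughout it. We open each window after an exponential delay of mean $u$. A further shift by at most $u$ then increases the expectation of $m_f$ by a factor of at most three.

**Combining the windows.** Let $A$ be the largest signal that any edge has accumulated while undeclared. Every counter has accumulated bias $O(kuA)$, which is a small fraction of $A$ when $u$ is a small multiple of $1/k$. The counter of the maximizing edge never exceeds $h$ in absolute value, so $A=O(h)$. This one bound rules out both false edges and missed edges.

## AI USE STATEMENT

The argument and text were produced by an AI system. They have not been refereed or machine-checked.

## REPRODUCIBILITY STATEMENT

Appendices A–C contain the whole proof. They rely only on elementary properties of Poisson clocks and on the three textbook facts stated in Appendix A.

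## REFERENCES

Anonymous. Improved rates of learning Gaussian graphical models from Glauber dynamics. Submission to ICLR 2027, 2026.

Guy Bresler, David Gamarnik, and Devavrat Shah. Learning graphical models from the Glauber dynamics. *IEEE Transactions on Information Theory*, 64(6):4072–4080, 2018.

David A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

Jason Gaitonde, Ankur Moitra, and Elchanan Mossel. Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. In *STOC*, pp. 348–359, 2025.

Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

Sidhant Misra, Marc Vuffray, and Andrey Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. In *COLT*, pp. 2888–2909, 2020.

Eric Shen, Tony Wu, Mahbod Majid, and Ankur Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. In *ICML*, 2026. arXiv:2606.31230.

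Vignesh Tirukkonda and Gautam Dasarathy. Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics, 2026. arXiv:2607.18559.

Vignesh Tirukkonda, Anirudh Rayas, and Gautam Dasarathy. Local and mixing-based algorithms for Gaussian graphical model selection from Glauber dynamics, 2026. arXiv:2412.18594v3.

Joel A. Tropp. Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50(10):2231–2242, 2004.

## A PRELIMINARIES

**Notation.** The letters $e,f$ denote unordered pairs of distinct vertices. The *jump* at an update is the new value of the coordinate minus its old value. We write $\mathbb E_z$ for expectation when $x(0)=z$. By conditioning, we may take the initial state to be deterministic.

### A.1 Normalized dynamics

An update redraws $x_v$ from $\mathcal N(-\sum_{w\ne v}\Theta_{vw}x_w/\Theta_{vv},\,1/\Theta_{vv})$. Multiply each coordinate $x_v$ by $\sqrt{\Theta_{vv}}$. This does not affect the algorithm, which uses only update times, labels, and signs of jumps. The update rule becomes
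$$x_v\leftarrow\sum_{w\neq v}\beta_{vw}x_w+\xi,\qquad \beta_{vw}=-\frac{\Theta_{vw}}{\sqrt{\Theta_{vv}\Theta_{ww}}},$$
with a fresh $\xi\sim\mathcal N(0,1)$. Write $\beta_e=\beta_{ij}$ for $e=\{i,j\}$. On edges, $\alpha\le|\beta_e|<1$; the upper bound holds because the $2\times2$ principal minors of $\Theta$ are positive.

Put $r_v(z)=\sum_{w\ne v}\beta_{vw}z_w-z_v$, so that an update of $v$ at state $z$ has jump $r_v(z)+\xi$. For a path started at $z$, the displacement $\Delta=x(t)-z$ is updated by
$$\Delta_v\leftarrow r_v(z)+\sum_{w\ne v}\beta_{vw}\Delta_w+\xi.\tag{1}$$

### A.2 Weights

Let $\rho(s)=\min\{1,|s|\}$. This function is subadditive, and it is nondecreasing and concave on $[0,\infty)$. In particular, $\rho(cs)\le c\rho(s)$ for $c\ge1$, and $\mathbb E\rho(Z)\le\rho(\mathbb E|Z|)$ by Jensen's inequality. The *weight* of $e=\{i,j\}$ at $z$ is
$$m_e(z)=\rho\big(\beta_e(1+|r_i(z)|+|r_j(z)|)\big).$$
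It is zero on nonedges and at least $\alpha$ on edges.

### A.3 Standard facts

**Fact A.1 (Maximal coupling).** *The laws $\mathcal N(s,1)$ and $\mathcal N(s',1)$ have total variation distance at most $\rho(s-s')$. Hence they can be coupled to differ with at most this probability.*

**Fact A.2 (Poisson compensation).** *For measurable $\varphi\ge0$, the expected sum of $\varphi(\mathrm{jump})$ over the updates of $v$ in $(0,u]$ equals $\int_0^u\mathbb E\,\varphi(r_v(x(t))+\xi)\,dt$, where $\xi$ is an independent standard Gaussian.*

**Fact A.3 (Ville's inequality).** *A nonnegative supermartingale started at $1$ ever reaches a level $L>0$ with probability at most $1/L$.*

## B ALGORITHM PSEUDOCODE

**Votes and parameters.** Let $H$ be the current set of declared edges. For a pair $e$, let $K_e(H)$ be the set of vertices outside $e$ that are joined by $H$ to an endpoint of $e$. The pair *accepts* a window if both of the following hold:

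1. The endpoints of $e$ make exactly three updates in total, and the last two have different labels.
2. No vertex of $K_e(H)$ updates.

Its *vote* $g_e$ is then the sign of the product of those last two jumps. Set
$$\gamma=\frac1{5000},\qquad u=\frac{\gamma}{400k},\qquad h=\Big\lceil\frac{80}{\gamma\alpha}\log\frac{2d^2}{\delta}\Big\rceil,\qquad N=\Big\lceil\frac{4h}{\gamma\alpha u^3}\Big\rceil .$$

**Algorithm 1** Structure learning with stopped counters

**Require:** The trajectory up to time $4Nu$.

1. Set $H\leftarrow\varnothing$, and $S_e\leftarrow0$ for every pair $e$.
2. Repeat for $N$ rounds:
   - Skip an independent exponential time of mean $u$, then read the next window of length $u$. Report failure if the trajectory runs out.
   - For each $e\notin H$ that accepts the window, set $S_e\leftarrow S_e+g_e$.
   - Add to $H$ every pair with $|S_e|=h$.
3. Return $H$.

**Computational complexity.** The algorithm makes one pass over the updates and uses $O(d^3N)$ further arithmetic operations.

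## C PROOF OF THE STRUCTURE-LEARNING GUARANTEE

### C.1 The ideal vote

Fix $e=\{i,j\}$. In the *ideal experiment* from $z$, we choose one of $iji$, $iij$, $jij$, $jji$ uniformly and perform only those three updates. Let $F_e(z)$ be the expected vote.

**Lemma C.1 (Signal).** *If $e\notin E$, then $F_e(z)=0$. If $e\in E$, then $\operatorname{sgn}(\beta_e)F_e(z)\ge\gamma\, m_e(z)$.*

*Proof.* Write $\beta=\beta_e$, $r_v=r_v(z)$, and $b=r_j+\beta r_i$. Run $iji$ and $iij$ with the same three independent noises. Use $\zeta$ at the $j$-update, $\xi$ at the $i$-update just before it, and $\xi'$ at the other $i$-update. By (1), the jump of $j$ in both patterns is
$$V=b+\beta\xi+\zeta.$$
With $W=\xi'-\xi$, the second jump of $i$ is $W+\beta V$ in $iji$ and $-W$ in $iij$. Almost surely, the two votes therefore add up to
$$\operatorname{sgn}(V)\big[\operatorname{sgn}(W+\beta V)-\operatorname{sgn}(W)\big]=2\operatorname{sgn}(\beta)\,\mathbf 1\{W\text{ lies between }0\text{ and }-\beta V\}.\tag{2}$$
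The same identity holds with $i$ and $j$ exchanged. This settles the case $\beta=0$.

Suppose $\beta\ne0$. Consider the event that $|\xi|\le1$, $|\zeta|\ge2$, and $b\zeta\ge0$. It has probability at least $0.68\cdot0.0227$, and on it $|V|\ge1+|b|$. Given any such $(\xi,\zeta)$, the variable $W\sim\mathcal N(-\xi,1)$ has density at least $0.053$ on $[-1,1]$. The product of these three numbers exceeds $4\gamma$. So the indicator in (2) has mean at least $4\gamma\rho(\beta(1+|b|))$.

Put $b'=r_i+\beta r_j$. Averaging the four patterns and using subadditivity gives
$$\operatorname{sgn}(\beta)F_e(z)\ge2\gamma\,\rho\big(\beta(2+|b|+|b'|)\big).$$
If $|\beta|\ge1/2$, the right side is $2\gamma\ge\gamma m_e(z)$. Otherwise $|b|+|b'|\ge(|r_i|+|r_j|)/2$, and the right side is again at least $\gamma m_e(z)$. ∎

### C.2 The effect of undeclared edges

Fix $H$ and a pair $e$, and write $K=K_e(H)$. Let $Q$ be the event that no vertex of $e\cup K$ updates in $(0,u]$. Each of the four patterns has probability $\exp(-2u)u^3/6$, so $e$ accepts this window with probability
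$$p=\tfrac23u^3\exp(-(2+|K|)u)=\tfrac23u^3\,\mathbb P(Q)\le u^3.\tag{3}$$
If $H\subseteq E$, then $|K|\le2k$, and hence
$$\mathbb P(Q)\ge1-4ku\ge\tfrac34,\qquad p\ge\tfrac12u^3.\tag{4}$$
Let $G_e(z)$ be the expected vote in the true dynamics from $z$, given acceptance. Let $B_e(H)$ be the set of edges of $E\setminus H$ with exactly one endpoint in $e$.

**Lemma C.2 (Bias).** *If $H\subseteq E$, then for every $z$,*
$$|G_e(z)-F_e(z)|\le2\sum_{f\in B_e(H)}\Big(\frac83\int_0^u\mathbb E_z\,m_f(x(t))\,dt+3u\,m_f(z)+u\,m_e(z)\Big),$$
*where the expectation on the right refers to the unconditioned dynamics.*

*Proof.* Condition on acceptance. The pattern is then uniform, $K$ is silent, and the clocks outside $e\cup K$ are unaffected. Define a process $y$ with the same start and clocks as $x$, but in which every update reads the coordinates across the cut $(e,[d]\setminus e)$ at their initial values. The two sides of $y$ evolve independently. Inside $e$, it is the ideal experiment. Outside $e$, it has the law of the original dynamics conditioned on $Q$.

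Couple $x$ and $y$ one update at a time, using Fact A.1 for as long as they agree. If they agree before an update of $w$ at time $t$, the two Gaussian means differ by
$$\sum_{w'}\beta_{ww'}\big(y_{w'}(t)-z_{w'}\big),$$
where $w'$ ranges over the neighbors of $w$ across the cut. At every update, charge $\rho$ of each of these summands to the corresponding edge $\{w,w'\}$. The charges depend only on $y$. By subadditivity and a union bound, the paths separate with probability at most the expected total charge.

Two votes differ by at most $2$, so it remains to bound the expected charge to each cut edge. Write this edge as $f=\{i,v\}$, where $e=\{i,j\}$. If $f\in H$, then $v$ never updates and $f$ receives no charge. Suppose $f\in B_e(H)$.

*Charges at updates of $i$.* There are at most two such updates. Each charges at most the sum of $\rho(\beta_f\cdot\mathrm{jump})$ over all jumps of $y_v$. By (4), removing the conditioning on $Q$ costs a factor of at most $4/3$. By Fact A.2 and Jensen's inequality, these charges have total mean at most
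$$2\cdot\frac43\int_0^u\mathbb E_z\,\rho\big(\beta_f(r_v(x(t))+\xi)\big)\,dt\le\frac83\int_0^u\mathbb E_z\,m_f(x(t))\,dt.$$

*Charges at updates of $v$.* The number of these updates has mean at most $u$ and is independent of the path of $y_i$. Unroll (1) over the three ideal updates, with noises $\xi_1,\xi_2,\xi_3$. Since $|\beta_e|<1$,
$$\max_{t\le u}|y_i(t)-z_i|\le2|r_i(z)|+|\beta_e r_j(z)|+|\xi_1|+|\xi_2|+|\xi_3|.$$
By Jensen's inequality, subadditivity, and $|\beta_f|<1$, these charges have total mean at most
$$u\,\rho\big(\beta_f(3+2|r_i(z)|+|\beta_er_j(z)|)\big)\le 3u\,m_f(z)+u\,m_e(z).\qquad∎$$

### C.3 Averaging over the delay

Consider one round that starts from state $z$ with declared set $H$, and let $\tau$ be its delay. Define the *round weights*
$$a_f=u^3\,\mathbb E_z\,m_f(x(\tau)).$$
They vanish on nonedges and are at least $\alpha u^3$ on edges.

**Lemma C.3 (Drift in one round).** *If $H\subseteq E$ and $e\notin H$, the expected change of $S_e$ in the round can be written as $s_e+\varepsilon_e$, where $s_e=0$ on nonedges and*
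$$\operatorname{sgn}(\beta_e)\,s_e\ge\frac\gamma2a_e,\qquad|\varepsilon_e|\le2u\sum_{f\in B_e(H)}(11a_f+a_e).$$

*Proof.* By the Markov property, the expected change is $p\,\mathbb E_zG_e(x(\tau))$. Take $s_e=p\,\mathbb E_zF_e(x(\tau))$. Lemma C.1 and (4) give the claims about $s_e$.

For $0\le t\le u$, the density of $\tau+t$ is at most $\exp(t/u)\le3$ times that of $\tau$. Since $\tau$ is independent of the path,
$$u^3\,\mathbb E_z\,m_f(x(\tau+t))\le3a_f.$$
Apply Lemma C.2 at the state $x(\tau)$, take expectations, and multiply by $p\le u^3$. This bounds $\varepsilon_e$ as claimed, because $\frac83\cdot3+3=11$. ∎

### C.4 Concentration and graph recovery

*Proof of Theorem 1.1.* We analyze all $N$ rounds on an infinite trajectory and bound their duration at the end. Let $H_n$ and $S_e(n)$ be the declared set and the counters after round $n$. Let $D_e(n)$ be the sum, over rounds $\ell\le n$, of the expected change of $S_e$ in round $\ell$ given the history before that round's delay is drawn. Our parameters satisfy
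$$4h\le\gamma\alpha u^3N\le5h.\tag{5}$$

*Fluctuations.* The change $Y$ of a counter in one round lies in $\{0,\pm1\}$. By (3), it is nonzero with conditional probability at most $u^3$. For $|\lambda|\le1$ we have $\exp(\lambda Y)\le1+\lambda Y+\lambda^2Y^2$, so
$$\exp\big(\lambda(S_e(n)-D_e(n))-\lambda^2u^3n\big)$$
is a supermartingale. Take $\lambda=\pm\gamma\alpha/20$, so that $\lambda^2u^3N\le|\lambda|h/4$ by (5). Fact A.3 gives
$$\mathbb P\Big(\max_{n\le N}|S_e(n)-D_e(n)|\ge h/2\Big)\le2\exp(-\gamma\alpha h/80)\le\delta/d^2.$$
Thus, with probability at least $1-\delta/2$,
$$|S_e(n)-D_e(n)|<h/2\qquad\text{for all pairs $e$ and all }n\le N.\tag{6}$$
We show that (6) forces $H_N=E$.

*Accumulated weight is bounded.* Fix $1\le n\le N$ and suppose $H_{n-1}\subseteq E$. Then Lemma C.3 applies in every round $\ell\le n$. Let $A_e$ be the sum of the round weights of $e$ over those rounds $\ell\le n$ for which $e\notin H_{\ell-1}$, and let $A=\max_eA_e$.

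An edge $f$ contributes to the error bound of Lemma C.3 only while it is undeclared. Since $|B_e(\varnothing)|\le2k$, the errors $|\varepsilon_e|$ of any pair $e$ sum to at most
$$2u\sum_{f\in B_e(\varnothing)}(11A_f+A_e)\le48kuA\le\gamma A/8.$$
The terms $s_e$ of an edge all have the same sign. Consequently,
$$|D_e(n)|\ge\frac{\gamma A_e}2-\frac{\gamma A}8\quad(e\in E),\qquad\quad|D_e(n)|\le\frac{\gamma A}8\quad(e\notin E).\tag{7}$$
Counters stop at $\pm h$, so (6) gives $|D_e(n)|<3h/2$ for every pair. If $A>0$, the maximum is attained at an edge, and (7) for that edge gives $3\gamma A/8<3h/2$. In all cases,
$$\gamma A<4h.\tag{8}$$

*No nonedge is declared.* By (6), (7), and (8), every nonedge satisfies
$$|S_e(n)|<h/2+\gamma A/8<h.$$
Hence $H_n\subseteq E$. By induction from $H_0=\varnothing$, this inclusion and (8) hold for all $n\le N$.

*Every edge is declared.* An edge outside $H_N$ would collect weight at least $\alpha u^3$ in each of the $N$ rounds. At $n=N$, (5) would then give $\gamma A\ge\gamma\alpha u^3N\ge4h$, contradicting (8). So $H_N=E$.

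*Observation time.* Each delay satisfies $\mathbb E\exp(\tau/(2u))=2$. By Markov's inequality, the $N$ delays sum to more than $3Nu$ with probability at most
$$(2\exp(-3/2))^N\le2^{-N}\le\delta/2,$$
where we used $N\ge h\ge\log_2(2/\delta)$. Therefore, with probability at least $1-\delta$, Algorithm 1 returns $E$ having read the trajectory only up to time
$$4Nu\le\frac{20h}{\gamma\alpha u^2}=O\big(k^2\alpha^{-2}\log(d/\delta)\big).\qquad∎$$
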